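# Learning Compressible Strings with a Binary Search Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string $S$ of unknown length $n$ over a known alphabet of size $\sigma$ is hidden behind an oracle that tells whether a given string occurs in $S$. Fici, Prezza and Venturini proved that $S$ can be reconstructed with $q=O(\sigma g\log n)$ queries, in $O(n(\log n+\log\sigma)+q)$ time and linear space. Here $g$ is the size of a smallest straight-line program for $S$, and each query is charged constant time. Their algorithm maintains an online suffix tree together with a dynamic centroid decomposition of it. We give an elementary, self-contained proof of the same theorem that uses neither. The suffixes of the known text are kept in one insertion-only binary search tree. Although a substring query is not a lexicographic comparison, $\sigma+1$ queries can exclude one of three lexicographic intervals, so the tree can be searched by following two branches at a time.

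## 1. Introduction

In the model of Skiena and Sundaram [13], an algorithm must identify a hidden string $S$ by asking whether strings of its choice occur in $S$. Each question may depend on the earlier answers. For length $n$ and alphabet size $\sigma$, they proved a worst-case lower bound of $\sigma n/4-O(n)$ queries and an upper bound of $(\sigma-1)n+O(\sigma\sqrt n)$. Iwama et al. [7] studied the binary case on average, and Afshar et al. [1] showed that far fewer queries suffice for strings with a short period.

Fici, Prezza and Venturini [6] related the number of queries to the compressibility of $S$. Besides an exponential-time procedure for arbitrary compressors and a bound for run-length encoding, they gave an efficient algorithm that asks $O(\sigma g\log n)$ queries [6, Thm. 9], and deduced a bound in terms of the Lempel–Ziv parsing [6, Thm. 7]. These last two statements are the subject of this paper. We know of no other proof of them. Recently, Kosoy [8] obtained a related mistake bound for sequence prediction, but in that setting every letter is revealed after it has been predicted.

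### 1.1. A simpler approach

We keep the outer plan of [6]. A known substring is extended one phrase at a time, first to the right and then to the left, with $O(g)$ phrases and $O(\sigma\log n)$ queries per phrase.

The difficulty is to find each phrase quickly. In [6] this rests on three earlier results: Ukkonen's online suffix tree construction [14], Naor's search in a centroid decomposition [10], and the algorithm of Brodal et al. [3] for maintaining an approximate centroid decomposition under insertions. We replace them with two observations.

* The common prefix of two strings $A\le B$, together with one more letter of an unknown string $Z$, excludes one of the cases $Z\le A$, $A<Z\le B$ and $B<Z$. Hence any balanced search tree on the suffixes can guide the queries. Its shape need not reflect how the suffixes branch.
* If each phrase is absent from the text before it, then appending a phrase can reorder only suffixes of length at most twice that of the last two phrases together. We can afford to insert all of these again.

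Several ingredients are borrowed. The count of the phrases adapts the classical comparison between grammars and Lempel–Ziv parsings [4, 12]. Inserting a suffix by its first letter and the rank of its remainder is the method of Amir et al. [2]. We implement it with textbook partial rebuilding [5, Problem 17-3] and folklore path labels. The link between repeats and the reordering of suffixes after an edit appears in Léonard et al. [9], and our long keys grow implicitly, like Ukkonen's leaves. The search resembles ternary search and the pruning arguments used for membership comparable sets [11]. Everything needed for Theorem 1 is proved below.

### 1.2. Preliminary definitions

The alphabet $\Sigma=\{1,\dots,\sigma\}$ is known, and the length $n\ge2$ of $S$ is not. We write $\log x$ for $\max(1,\log_2x)$. Strings are ordered lexicographically, with a proper prefix preceding its extensions. Thus, if $A\le X\le B$, every common prefix of $A$ and $B$ is a prefix of $X$.

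We work on a word RAM whose words can hold a letter or a position, and measure space in words. As in [6], submitting a query costs constant time and space. Each of our queries is a concatenation of at most three stored fragments, or the reversal of such a string.

A *straight-line program* for $S$ is an acyclic grammar generating $S$ in which each nonterminal has one rule, with two symbols on the right. We denote by $g$ the least number of nonterminals of such a grammar. Reversing all rules shows that $S$ and its reversal have the same $g$.

We denote by $z_{no}$ the size of the LZ77 parsing of $S$ without overlaps. This parsing repeatedly takes the longest prefix of the remaining text that occurs in the part already parsed, or one letter if that prefix is empty.

A sequence of nonempty *phrases* $Z_0,\dots,Z_t$ is *fresh* if no $Z_j$ occurs in $Z_0\cdots Z_{j-1}$. A substring $T$ of $S$ is *blocked* if $Tc$ occurs in $S$ for no letter $c$.

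A *dictionary* for $T$ is a binary search tree of height $O(\log n)$ whose keys are substrings of $T$ and include all its nonempty suffixes. Equal keys are allowed. Each key comes with a starting position in $T$ and can be read from left to right in constant time per letter.

## 2. An elementary algorithm for the reconstruction

We prove the following form of [6, Thm. 9].

**Theorem 1.** *There is a deterministic algorithm that, given $\sigma$, reconstructs any string $S$ of length $n\ge 2$ over $\{1,\dots,\sigma\}$ with $q=O(\sigma g\log n)$ substring queries. With constant cost per query, it takes $O(n\log n+q)$ time and $O(n)$ space.*

Every string satisfies $g=O(z_{no}\log(n/z_{no}))$ [4, 12]. As in [6], this gives the Lempel–Ziv form of the result.

**Corollary 2.** *The same algorithm asks $O(\sigma z_{no}\log(n/z_{no})\log n)$ queries.*

We show in turn that fresh sequences are short, that a dictionary lets us find the next phrase, and that the dictionary is cheap to update.

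### Counting the phrases

**Lemma 3.** *A fresh sequence whose concatenation occurs in $S$ has at most $6g$ phrases.*

*Proof.* Fix an occurrence of the concatenation. In the parse tree of a smallest straight-line program, mark the lowest node covering each phrase. A phrase either is its marked leaf or crosses the boundary between the children of its marked node. Hence different phrases mark different nodes.

Suppose that three marked nodes carry the same symbol. They cover disjoint parts of $S$, so call them $u,v,w$ from left to right. The part covered by $v$ lies between the phrases of $u$ and $w$, and it contains a copy of the phrase of $w$. This contradicts freshness. So each symbol is marked at most twice, and the grammar has $g$ nonterminals and at most $2g$ letters. ∎

### Finding a phrase with substring queries

**Lemma 4.** *Given a nonempty substring $T$ of $S$ and a dictionary for $T$, we can find a string $Z$ such that $TZ$ occurs in $S$, and correctly report one of the following:*

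*(a) $Z$ does not occur in $T$;*

*(b) $TZ$ is blocked.*

*This takes $O(\sigma\log n)$ queries, and $O((|Z|+1)\log n)$ time plus constant time per query.*

*Proof.* We keep a string $Y$, initially empty, such that $TY$ occurs in $S$. It changes only through two operations.

* $\mathrm{Jump}(P)$: if $Y$ is a prefix of $P$ and the oracle confirms $TP$, set $Y:=P$.
* $\mathrm{Step}$: query $TYc$ for $c=1,\dots,\sigma$ and append the first successful letter to $Y$. If there is none, stop the whole procedure and return $Z=Y$ with outcome (b).

Outcome (b) is clearly correct. For the correctness of outcome (a), assume that no Step fails, and let $Z$ be the final value of $Y$. Both operations only extend $Y$, so $Y$ is always a prefix of $Z$. Moreover,

$$\text{if $P$ is a prefix of $Z$, then $P$ is a prefix of $Y$ right after Jump$(P)$.}\tag{1}$$

Indeed, in that case $TP$ occurs in $S$, and one of $P$ and $Y$ is a prefix of the other.

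*The descent.* Give each subtree of the dictionary, including the empty ones, its usual interval. The whole tree has $(-\infty,+\infty]$, and a root with key $K$ splits $(A,B]$ into $(A,K]$ and $(K,B]$.

We keep a left-to-right list of disjoint subtrees, one of whose intervals contains $Z$. Initially the list holds the whole tree. As long as it has a nonempty member, we replace every nonempty member by its two child subtrees, and then repeat the following *round* until at most two members remain.

Take the first three members, and let $(A,B]$ be the interval of the second. Both endpoints are keys, since this member has a neighbour on each side. Put $y=|Y|$, and let $P$ be the longest common prefix of $A$ and $B$ of length at most $2y+1$. (The cap only limits the time spent reading.) Perform $\mathrm{Jump}(P)$, then $\mathrm{Step}$, and apply the first rule that fits.

1. *If $P$ is not a prefix of $Y$, drop the second member.* By (1), $Z$ does not begin with $P$, whereas every string in $(A,B]$ does.
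2. *If $|P|=2y+1$, drop nothing.* In this case $|Y|+1$ has at least doubled.
3. *If $Y>A$, drop the first member.* This is safe because $Z\ge Y>A$.
4. *Otherwise, drop the third member.* By (1), $P$ was a prefix of $Y$ before the Step, so $Y$ now begins with $Pc$ for some letter $c$. Also $Y\le A\le B$, and $P$ is the full longest common prefix of $A$ and $B$. Hence $A$ and $B$ begin with $Pa$ and $Pb$, where $c\le a<b$, and so $Z<B$.

*The last step.* The descent ends with at most two empty subtrees. For each of them whose right endpoint $B$ is a key, let $i$ be the starting position of $B$. By binary search on the length, find the longest prefix $P$ of $T[i..|T|]$ such that $TP$ occurs in $S$, and perform $\mathrm{Jump}(P)$. Finally, perform one Step and return $Z=Y$ with outcome (a).

Suppose that $Z$ occurs in $T$, so that it is a prefix of a key $K$. Let $(A,B]$ be the remaining interval that contains $Z$. No key lies strictly between $A$ and $B$, so $Z\le B\le K$. Thus $Z$ is a prefix of $B$. Since $TZ$ occurs in $S$, it is also a prefix of the string $P$ found for $B$. Then $\mathrm{Jump}(P)$ set $Y=P$, and the final Step gave $|Z|>|P|$, a contradiction.

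*The cost.* These bounds hold whether or not a Step fails. The descent has $O(\log n)$ levels and drops at most two members per level. Rule 2 applies $O(\log n)$ times in all. So there are $O(\log n)$ rounds, each asking at most $\sigma+1$ queries and reading $O(|Z|+1)$ letters. The last step adds $O(\log n+\sigma)$ queries and $O(|Z|+1)$ further time. ∎

### Keeping the suffixes sorted

**Lemma 5.** *Let a fresh sequence $Z_0,\dots,Z_t$ of total length at most $n$ arrive one phrase at a time. A dictionary for the concatenation of the phrases received so far can be maintained in $O(n\log n)$ total time and $O(n)$ space.*

*Proof.* Each node of the tree is also a cell of a linked list. It holds a position, the letter at that position, and a pointer to a next cell or to null. Its key is the string spelled by following these pointers. The *current* cells form a list spelling the text $T$, so their keys are its suffixes. All other cells are *retired*. They lead only to retired cells, and their keys end before position $|T|$. No cell is ever deleted, and we will create at most $4n$.

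*Balancing.* We store subtree sizes. After an insertion, we find the highest node, if any, that has more than two thirds of its subtree on one side, and rebuild that subtree perfectly balanced. This keeps the height $O(\log n)$. Rebuilding $k$ nodes takes $O(k)$ time and is charged to the $\Omega(k)$ insertions that passed through their root since it was created or last rebuilt. The total is $O(n\log n)$.

A node reached by the path $b_1\dots b_d$ (0 for left, 1 for right) stores the binary fraction $0.b_1\dots b_d1$ as its *label*. Labels increase from left to right, fit in $O(1)$ words, and are recomputed during rebuilding. Null has label 0.

*Inserting a list.* Associate with each cell the pair (its letter, the label of its next cell). If one pair is lexicographically at most another, the same holds for the two keys. So a cell whose next cell is null or already in the tree can be inserted with $O(\log n)$ constant-time comparisons. We can therefore insert a whole new list from back to front. We begin by doing so for $Z_0$.

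*Appending a phrase.* Let $T=Z_0\cdots Z_{j-1}$, $Z=Z_j$ and $\ell=|Z_{j-1}|$. Write
$$T=VW,\qquad |W|=\min(|T|,\ 2\ell+|Z|).$$
Insert a new list spelling $WZ$, with positions $|V|+1,\dots,|TZ|$. If $V$ is nonempty, redirect its last cell to the head of this list. Retire the old cells of $W$. Over all phrases, the number of cells created is at most
$$|Z_0|+\sum_{j=1}^{t}\bigl(2|Z_{j-1}|+2|Z_j|\bigr)\le4n.$$

The redirection changes the key $U$ of each current cell of $V$ into $UZ$, and changes no other key. It remains to check that the tree stays sorted.

We claim that each such $U$ occurs only once in $TZ$. By freshness, the leftmost occurrence of $Z_{j-1}$ lies within the last $2\ell$ positions of $T$. Suppose that $U$ has an occurrence besides the one ending at $|T|$. The later of the two ends between $|T|$ and $|TZ|$. As $|U|>2\ell+|Z|$, it covers those $2\ell$ positions. The earlier one then contains an occurrence of $Z_{j-1}$ to the left of the leftmost one, which proves the claim.

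Hence, just before the redirection, $U$ is not a prefix of the key of any other cell. Such a cell would have the same position as $U$, so it would have been retired in an earlier update, and its key would be shorter than $U$. Every comparison involving $U$ is thus decided by a mismatch, or by the end of a shorter key that does not change. Appending $Z$ affects neither case. ∎

### Reconstructing the whole string

*Proof of Theorem 1.* A *pass* starts from a nonempty substring $T=Z_0$ of $S$ and builds its dictionary. It then applies Lemma 4 repeatedly, appending each result to $T$. After outcome (a) it updates the dictionary, and after outcome (b) it stops.

The string $Z_0$ and the results with outcome (a) form a fresh sequence. By Lemma 3, a pass makes at most $6g$ calls, and so asks $O(\sigma g\log n)$ queries. The results have total length at most $n$, and only the last can be empty. By Lemmas 4 and 5, the pass takes $O(n\log n)$ time plus constant time per query, and $O(n)$ space.

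We find a letter of $S$ with at most $\sigma$ queries and run a pass from it. This yields a blocked string $T$, so every occurrence of $T$ ends at the end of $S$. We then run a pass for the reversal of $S$, starting from the reversal of $T$ and reversing every query. Read forwards, its result is a substring of $S$ that ends with $T$ and cannot be extended to the left. Any occurrence of it is therefore both a suffix and a prefix of $S$, so it equals $S$. ∎

### Running example

Let $S=\mathtt{abaababaabb}$ and $T=\mathtt{abaab}$. Take the dictionary whose root $\mathtt b$ has children $\mathtt{ab}$ and $\mathtt{baab}$, and in which $\mathtt{ab}$ has children $\mathtt{aab}$ and $\mathtt{abaab}$. The descent of Lemma 4 makes four rounds.

| Second interval | $P$ | $Y$ after Step | Interval dropped |
|---|---|---|---|
| $(\mathtt{ab},\mathtt b]$ | empty | $\mathtt a$ | $(\mathtt b,\mathtt{baab}]$ |
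| $(\mathtt{ab},\mathtt b]$ | empty | $\mathtt{ab}$ | $(\mathtt{baab},+\infty]$ |
| $(\mathtt{aab},\mathtt{ab}]$ | $\mathtt a$ | $\mathtt{aba}$ | $(-\infty,\mathtt{aab}]$ |
| $(\mathtt{ab},\mathtt{abaab}]$ | $\mathtt{ab}$ | $\mathtt{abaa}$ | $(\mathtt{aab},\mathtt{ab}]$ |

The remaining right endpoints are $\mathtt{abaab}$ and $\mathtt b$. The first binary search lets $Y$ jump to $\mathtt{abaab}$. The second finds that $T\mathtt b$ also occurs, at another occurrence of $T$, but Jump ignores this because $\mathtt b$ does not extend $Y$. The final Step returns $Z=\mathtt{abaabb}$.

## 3. Conclusions and future work

The query, time and space bounds of Fici, Prezza and Venturini for grammar-compressible strings can be obtained from a balanced binary search tree and a linked list. Freshness of the phrases bounds both their number and the work needed to keep the tree sorted.

We have not improved the query bound. Each round may scan the whole alphabet to drop a single subtree. It would be interesting to know whether these scans can be shared among several levels, replacing $\log n$ by $\log_\sigma n$ in the number of queries while keeping the running time and an equally short proof.
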